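# Optimal Rates for Semi-Decentralized Optimization with Personalized Server Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semi-decentralized network, agents talk to their neighbors in every round and reach a server only occasionally. We determine the round complexity of optimization in such networks, up to a factor polylogarithmic in the number $n$ of agents, for every graph and every choice of agent-specific access probabilities. The result covers stochastic nonconvex problems and strongly convex problems with exact gradients, with no bound on data heterogeneity. Both rates are governed by one explicit profile of the network, defined through a birthday-paradox condition. We attain them with a new algorithm, ECHO, and prove matching lower bounds for all randomized algorithms.

The two channels together can be polynomially faster than either one. On a ring with one server contact per round on average, the network slows optimization by a factor $n^{1/3}$, against $n$ for gossip alone and $n^{1/2}$ for the server alone.

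## 1 Introduction

Consider $n\ge2$ agents that jointly solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),$$
where only agent $i$ can evaluate gradients of $f_i$. The agents have two ways to communicate. Gossip along the edges of a graph is always available, but it moves information one hop per round. A server connects distant agents at once, but it is seldom within reach.

Wang and Chi [1] model this by letting all agents reach the server together with probability $p$. With exact gradients, their method PISCO has network dependency $\lambda_p^{-2}$, where $\lambda_p=\lambda_w+p(1-\lambda_w)$ and $\lambda_w$ is the mixing rate of the graph. They leave open the case in which each agent has its own probability of reaching the server. We study that case and ask what the best possible algorithm can achieve.

The answer depends on round trips. The server gets a reply from an agent only if it makes two contacts near that agent, one to deliver a request and a later one to collect the answer. As in the birthday paradox, some neighborhoods are contacted twice long before a typical one is contacted at all. We show that these coincidences suffice to drive an optimization method, and that no method can do substantially better.

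### 1.1 Our contributions

Section 2.3 defines a bottleneck profile $\beta(r)$, two slowdown factors $\tau_1$ and $\tau_{1/2}$, and a start-up time $D$. With exact gradients, $\tau_\alpha=\max\{1,\max_r r\beta(r)^\alpha\}$.

1. For $L$-smooth nonconvex problems with initial gap $\Delta$, finding an $\epsilon$-stationary point takes $\widetilde\Theta(D+\tau_1L\Delta/\epsilon^2)$ rounds. This holds for every noise level and every number of local gradient evaluations per round.
2. For strongly convex problems with a large condition number $\kappa$, reaching a small relative error $\epsilon$ takes $\widetilde\Theta(\tau_{1/2}\sqrt\kappa\log(1/\epsilon))$ rounds.
3. With no edges and access probabilities $1/n$, an agent's answer is delayed by $n$ rounds on average. ECHO still needs only $\widetilde O(n+\sqrt n\,L\Delta/\epsilon^2)$ and $\widetilde O((n+\sqrt{n\kappa})\log(1/\epsilon))$ rounds. These are the rates of optimal finite-sum methods without delay.

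| Network | Gossip alone | Exact average at every step | **This paper (tight)** |
|---|---|---|---|
| Ring, simultaneous access | $n$ | $n$ | $n$ |
| No edges, independent access | $\infty$ | $n$ | $n^{1/2}$ |
| Ring, independent access | $n$ | $n^{1/2}$ | $n^{1/3}$ |
| 2-D torus, independent access | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ |

*Table 1. The factor multiplying $L\Delta/\epsilon^2$ or $\sqrt\kappa\log(1/\epsilon)$, up to logarithms, with exact gradients and one contact per round on average. In the first row, the nonconvex guarantee of PISCO is $n^2$.*

### 1.2 Related works

**Semi-decentralized optimization.** Gossip-PGA [2] and PISCO [1] interleave gossip with global averaging. Collaborative relaying [3] has agent-specific uplink probabilities, with a reliable downlink and one-hop relays. These works analyze particular algorithms. Optimal rates for reliable networks are known in terms of the spectral gap [4, 5], communication times [6] and bandwidths [7].

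**Intermittent and delayed agents.** Uneven availability without relays is studied in [8, 9]. The closest result to our third contribution is ADSAGA [10]. Under memoryless delays, with one function per machine, it needs $\widetilde O((n+\sqrt n\,\kappa)\log(1/\epsilon))$ iterations. The delay-free rates are attained in [11, 12], with lower bounds in [13, 14].

**Techniques.** We borrow the following ideas.

- The gradient estimator is a form of nested, tree-based variance reduction [15, 16].
- Our polls use network decomposition [17], inverse-probability weighting and multilevel debiasing [18]. Their error is measured in the worst case over the data, as in [19].
- The accelerated method builds on optimistic online-to-batch conversion [20, 21] and the snapshot averaging of [12].
- The lower bounds split a chain between two groups [22], hide it with random directions [13, 23], and randomize the discovery of its links [24]. A gated chain with the radial normalization of [23] is also used in [14].

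The new ingredients are the profile $\beta$, the construction of accurate polls from the absence of bottlenecks, and an accelerated method that tolerates errors persisting at all time scales.

### 1.3 Notation

Let $B(i,r)$ and $B(S,r)$ be the sets of agents within graph distance $r$ of an agent $i$ and a set $S$. The *mass* of $S$ is $m(S)=|S|/n$. Norms are Euclidean, and $\ell=1+\lceil\log_2n\rceil$. The symbol $\widetilde O$ hides a factor of at most $O(\ell^9)$, which we have not optimized.

## 2 Preliminaries

### 2.1 Communication model

The agents form an undirected graph, which may be disconnected. In each round the server is *awake* with probability $p$. If it is awake, each agent $i$ is *in contact* with it with probability $q_i$. All these choices are independent. We write $q(S)=\sum_{i\in S}q_i$.

A round has two phases.

1. Neighbors exchange messages. At the same time, the agents in contact upload messages and receive the server's replies.
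2. Each agent makes up to $T_o\ge1$ adaptive queries to its gradient oracle.

The setting of [1] corresponds to $q_i\equiv1$. A round there mixes twice, but $K$ such rounds can be simulated in $O(K)$ expected rounds of our model.

### 2.2 Algorithms and complexity

A query by agent $i$ at $x$ returns an unbiased estimate of $\nabla f_i(x)$, with fresh randomness and variance at most $\sigma^2$. A mini-batch of size $b$ replaces $\sigma^2$ by $\sigma^2/b$. For a target accuracy $\epsilon$, put
$$\nu=\frac{\sigma^2}{T_o\epsilon^2}.$$

An algorithm knows the graph, the probabilities and the parameters of the problem class. It may be randomized and may send arbitrary messages. Its output is produced at a node chosen in advance, which may be the server. The *round complexity* is the least $K$ such that, in every dimension, some $K$-round algorithm succeeds with probability at least $2/3$ on every instance.

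### 2.3 Bottlenecks

**Definition 1.** Let $r\ge1$ be an integer, and let $P,Q$ be sets of agents with $1\le|P|\le|Q|$ and $\operatorname{dist}(P,Q)>r$. Put $E_r(P)=\bigcup_{i\in P}B(i,r)\times B(i,r)$. The pair $(P,Q)$ is an *$r$-bottleneck* if at least one of the following holds:
$$rp\le1,\tag{B1}$$
$$r^2p^2\sum_{(a,b)\in E_r(P)}q_aq_b\le1,\tag{B2}$$
$$r^3p^2\sum_{i\in P}q(B(i,r))^2\le\nu\,m(P)^2.\tag{B3}$$
Let $\beta(r)$ be the largest $m(P)$ over all $r$-bottlenecks, or $0$ if there are none. For $\alpha\in\{1,\frac12\}$, define
$$\tau_\alpha=\max\Big\{1,\ \frac\nu n,\ \max_{r\ge1}r\,\beta(r)^\alpha\Big\}.$$
Let $D$ be the least $r\ge1$ such that every agent $i$ has either $B(i,r)=[n]$ or $rp\min\{1,q(B(i,r))\}>1$.

Each condition describes a window of $r$ rounds. Under (B1) the server is rarely awake. Under (B2) it rarely makes two contacts near the same agent of $P$. Under (B3) too few gradient samples return from $P$.

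We will use two consequences:
$$\beta(r)=0\ \text{ for }r\ge\max\{D,\nu/n\},\qquad\qquad D\le1+\tau_\alpha n^\alpha.\tag{1}$$
For the first, $r\ge D$ excludes (B1) and (B2). It also makes the left side of (B3) exceed $r|P|\ge\nu\,m(P)$. For the second, if $D\ge2$, some pair of single agents is a $(D-1)$-bottleneck.

## 3 Proposed ECHO Algorithm

One node, the *leader*, stores the iterates and learns about $f$ through *polls*. A poll asks for the average $\bar u$ of vectors of the form $u_i=\nabla f_i(x)$ or $u_i=\nabla f_i(x)-\nabla f_i(x')$. We measure their size by
$$[u]_1=\max_i\|u_i\|,\qquad [u]_{1/2}=\Big(\frac1n\sum_i\|u_i\|^2\Big)^{1/2}.$$

A short poll hears from a few clusters of agents and reweights their answers. A longer poll hears from more of them. The following proposition, proved in Appendix A, shows that doubling the length of a poll halves its error bound.

**Proposition 1 (Polls).** *Assume $D<\infty$, fix $\alpha$, and let $\tau=\tau_\alpha$. There are a leader and an integer $0\le J\le\ell-1$ with $2^J\tau\le\tau+D$ such that the following holds. For each $j\in\{0,\dots,J\}$, the leader can run a poll whose result $\mathrm{Poll}_j[u]$ satisfies, conditionally on the past,*
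$$\mathbb E\big\|\mathrm{Poll}_j[u]-\bar u\big\|^2\le\mathbf 1_{\{j<J\}}\,4^{-j}[u]_\alpha^2+\mathbf 1_{\{\sigma>0\}}\,\frac{\epsilon^2}{12\ell^2}.\tag{2}$$
*The poll takes $O(\ell^{13/2}2^j\tau)$ expected rounds, and each message contains $O(1)$ vectors. If $\sigma=0$, it is unbiased and takes $O(\ell^{7/2}2^j\tau)$ expected rounds.*

ECHO runs one poll per step. Let $j(t)$ be the largest $j\le J$ such that $2^j$ divides $t$, and put $t'=t-2^{j(t)}$. The gradient estimate is
$$g_t=\begin{cases}\mathrm{Poll}_J[\nabla f_i(x_t)],&j(t)=J,\\ g_{t'}+\mathrm{Poll}_{j(t)}[\nabla f_i(x_t)-\nabla f_i(x_{t'})],&j(t)<J.\end{cases}\tag{3}$$

The accelerated mode also uses *blocks* of the steps $\{1,\dots,N\}$. For $j<J$, the level-$j$ blocks are the nonempty sets $[k2^j,(k+1)2^j)\cap\{1,\dots,N\}$. The only level-$J$ block is $\{1,\dots,N\}$. Let $A_j(t)$ be the level-$j$ block containing $t$, and let $h=J+1$.

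**Algorithm 1 (ECHO).**

*Nonconvex mode* ($\alpha=1$). Set $\eta=1/(2\ell L)$ and $N=\lceil48\ell L\Delta/\epsilon^2\rceil$.

1. For $t=0,\dots,N-1$, compute $g_t$ by (3) and set $x_{t+1}=x_t-\eta g_t$.
2. Return a uniformly random one of $x_0,\dots,x_{N-1}$.

*Accelerated mode* ($\alpha=\frac12$). Set $\gamma=(20h^3\kappa)^{-1/2}$ and $\eta=1/(20h^4L\gamma)$. Let $N$ be the least multiple of $2^J$ with $N\ge4h/\gamma$.

1. Compute $g_0$. For $t=1,\dots,N$, set
$$y_t=x_0-\eta\Big(h\,g_{t-1}+\sum_{j=0}^J\ \sum_{s\in A_j(t),\,s<t}g_s\Big),\qquad x_t=\frac{\gamma y_t+\sum_{j=0}^{j(t)}x_{t-2^j}}{\gamma+j(t)+1},$$
and then compute $g_t$ by (3).
2. Replace $x_0$ by $\frac1N\sum_{t=1}^Nx_t$.
3. Run steps 1–2 a total of $\lceil\log_2(6/\epsilon)\rceil$ times, and return $x_0$.

In the accelerated mode, averaging over earlier iterates offsets the variance of the polls. The block sums offset the correlation caused by reusing one poll for many steps.

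## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 1 (Reachability).** $D<\infty$. Equivalently, the graph is connected or every component can reach the server.

**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-f^\star\le\Delta$, where $f^\star=\inf f$.

**Assumption 3 (Strong convexity).** Every $f_i$ is convex, $f$ is $\mu$-strongly convex, and $\sigma=0$. We write $\kappa=L/\mu$.

Assumption 3 is used only where stated. We never assume a bound on $\nabla f_i-\nabla f$. Below, $\Lambda=L\Delta/\epsilon^2$.

### 4.2 Convergence analysis of ECHO

The next two theorems are proved in Appendices B and C.

**Theorem 1 (Nonconvex rate).** *Suppose Assumptions 1 and 2 hold and $\Lambda\ge1$. With probability at least $2/3$, ECHO returns $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$ within $\widetilde O(D+\tau_1\Lambda)$ rounds.*

**Theorem 2 (Strongly convex rate).** *Suppose Assumptions 1–3 hold and $\epsilon\le1/2$. With probability at least $2/3$, ECHO returns $\hat x$ with $f(\hat x)-f^\star\le\epsilon\,(f(x_0)-f^\star)$ within*
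$$\widetilde O\big((D+\tau_{1/2}\sqrt\kappa)\log(1/\epsilon)\big)\ \text{rounds}.$$

### 4.3 Matching lower bounds

The lower bounds, proved in Appendix D, hold for each network separately.

**Theorem 3 (Optimality).** *There is an absolute constant $C_0$ such that the following hold for every graph and all $p,q_1,\dots,q_n,T_o$ satisfying Assumption 1.*

*(a) For every $\sigma\ge0$ and $\Lambda\ge C_0$, the task of Theorem 1 has round complexity $\Omega(D+\tau_1\Lambda)$.*

*(b) For $\kappa\ge C_0n$ and $\epsilon\le\kappa^{-2}$, the task of Theorem 2 has round complexity $\Omega(\tau_{1/2}\sqrt\kappa\log(1/\epsilon))$.*

In case (b), (1) gives $D=O(\tau_{1/2}\sqrt\kappa)$. Both upper bounds are therefore tight up to the polylogarithmic factor. Appendix E evaluates them on two families of networks.

**Corollary 1 (Rings and tori).** *Consider a torus of fixed dimension $k\ge1$ and side $n^{1/k}\ge8$, with $q_i\equiv q$. Put $w=np^2q^2$. Then*
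$$\tau_1\asymp\tau_{1/2}\asymp1+\frac\nu n+\min\Big\{n^{1/k},\ \frac1p+\Big(\frac1w\Big)^{\frac1{k+2}}+\Big(\frac\nu w\Big)^{\frac1{2k+3}}\Big\}.$$

**Corollary 2 (Federated case).** *Suppose there are no edges, $p=1$, $\sigma=0$ and $0<q_1\le\dots\le q_n$. Then*
$$D\asymp\frac1{q_1},\qquad\tau_1\asymp1+\max_{k\le n/2}\frac{\sqrt k}{n\,q_k},\qquad\tau_{1/2}\asymp1+\frac1{\sqrt n\,q_1}.$$

**Remark 1 (Simultaneous and independent access).** Take a torus and $\sigma=0$. When $q=1$, the slowdown is $\min\{n^{1/k},1/p\}$, so combining the channels is no better than using the faster one. When $p=1$ and $q=1/n$, it is $n^{1/(k+2)}$, which beats both. Thus the same expected number of contacts is worth polynomially more when it is spread over time.

**Remark 2 (Linear speedup).** Once $\nu\ge nD$, (1) gives $\tau_1=\nu/n$. The complexity is then $\widetilde\Theta(L\Delta\sigma^2/(nT_o\epsilon^4))$, regardless of the access probabilities.

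## 5 Conclusions

One bottleneck profile determines the round complexity of semi-decentralized optimization with personalized server access, up to logarithmic factors. It enters with exponent $1$ for nonconvex problems and with exponent $1/2$ for strongly convex ones.

It remains open to remove the logarithms and to treat unknown probabilities or unreliable gossip links. Our lower bounds use high-dimensional instances. They also use that an agent cannot receive a request, evaluate a gradient and upload the answer within a single contact.

## Appendix A. Technical Lemmas

This appendix proves Proposition 1. Throughout, $\tau=\tau_\alpha$.

### A.1 Decomposing the graph

**Lemma 1 (cf. [17]).** *For every $r\ge1$, the agents can be partitioned into clusters, grouped into at most $\ell$ classes, such that:*

- *distinct clusters of one class are at distance more than $2r$;*
- *for each cluster $C$, the cell $\hat C=B(C,r)$ induces a connected graph of radius at most $2r\ell$.*

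*In particular, the cells of one class are disjoint.*

*Proof.* Form an auxiliary graph by joining agents at distance at most $2r$. To build a class, let $U$ be the set of unclustered agents. Pick $v\in U$, and let $U_k$ be the ball of radius $k$ around $v$ in the auxiliary graph restricted to $U$. The least $k$ with $|U_{k+1}|\le2|U_k|$ is at most $\log_2n$. Make $U_k$ a cluster, delete $U_{k+1}$ from $U$, and repeat until $U$ is empty.

The resulting clusters are non-adjacent in the auxiliary graph. They contain at least half of the previously unclustered agents, so $\ell$ classes suffice. Each auxiliary edge inside $C$ is realized by a path of length at most $2r$ inside $\hat C$. Hence $\hat C$ has radius at most $2r\log_2n+r$. ∎

### A.2 Polling at one scale

**Lemma 2.** *Let $r\ge8\ell\tau$ be an integer, and suppose each agent needs $t_c$ rounds to compute $u_i$ after receiving a request. Some node $o(r)$ can obtain $\sum_iw_iu_i$ in $O(\ell^2r+\ell t_c)$ expected rounds. The weights depend only on the contacts during the poll and satisfy*
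$$\mathbb E\Big\|\sum_iw_iu_i-\bar u\Big\|^2\le468\,\ell^3\Big(\frac\tau r\Big)^2[u]_\alpha^2,\qquad\nu\,\mathbb E\sum_iw_i^2\le37\,\ell^2r.\tag{4}$$
*If $r\ge D$, then $w_i=1/n$ for all $i$.*

*Proof.* Put $\theta=\beta(r)$. Then $\theta^\alpha\le\tau/r$, so $\theta\le1/(8\ell)$. Omitting a set $S$ from the average changes it by at most $m(S)^\alpha[u]_\alpha$, by the triangle or Cauchy–Schwarz inequality.

**Gossip case.** Suppose some ball $B(v,2r\ell)$ has mass at least $1-\theta$. Take $o(r)=v$, and collect the sum over this ball along a shortest-path tree, with weights $1/n$. The error is at most $\theta^\alpha[u]_\alpha$, and $\nu\sum_iw_i^2\le\nu/n\le r$.

**Server case.** Otherwise, let $o(r)$ be the server and apply Lemma 1. Write $q_C=q(\hat C)$. Call $C$ *slow* if $rp\min\{1,q_C\}\le1$, and *fast* otherwise.

*Step 1: every slow cluster has mass at most $\theta$.* The set $Q=[n]\setminus\hat C$ has mass greater than $\theta$, because we are not in the gossip case. If also $m(C)>\theta$, take $P\subseteq C$ of size $\min\{|C|,|Q|\}$. Then $(P,Q)$ satisfies (B1) or (B2), which contradicts the definition of $\theta$.

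*Step 2: large families of slow clusters.* Let $Y$ be a family of slow clusters in one class, with total mass $m(Y)>3\theta$. Put
$$\|q_Y\|^2=\sum_{C\in Y}q_C^2,\qquad\lambda_C=(rpq_C)^2,\qquad A=(6\tau/r)^2.$$
We claim that
$$rp>1\quad\text{and}\quad rp\,\|q_Y\|>1,\tag{5}$$
$$\nu\,m(Y)\le3nr\max_{C\in Y}\lambda_C,\tag{6}$$
$$m(Y)^{2\alpha}\le A\sum_{C\in Y}\lambda_C.\tag{7}$$

Add clusters of $Y$ one at a time until their mass reaches $m(Y)/3$. By Step 1, this splits the union of $Y$ into two sets $P,Q$, labeled so that $m(Q)\ge m(P)\ge m(Y)/3>\theta$. They are at distance more than $r$, so (B1)–(B3) all fail for them.

The sum in (B2) is at most $\|q_Y\|^2$, which gives (5). The left side of (B3) is at most $r|P|\max_C\lambda_C$, which gives (6).

For (7), let $r'=\lfloor1/(p\min\{1,\|q_Y\|\})\rfloor$. By (5), $1\le r'<r$. The pair $(P,Q)$ is an $r'$-bottleneck through (B1) or (B2), and $r'\ge1/(2p\|q_Y\|)$. Therefore $(m(Y)/3)^\alpha\le\tau/r'\le2\tau p\|q_Y\|$, which gives (7).

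If $rp\le1$, all clusters are slow and some class has mass at least $1/\ell>3\theta$, contradicting (5). Hence $rp>1$, and a cluster is slow exactly when $\lambda_C\le1$.

*Step 3: discarding a few clusters.* If $\theta=0$, there are no slow clusters and we skip this step. Otherwise $\theta\ge1/n$. Fix a class.

Suppose scores $z_C\in[0,\infty]$ on its slow clusters satisfy $m\{z_C\ge z\}\le\max\{3\theta,Z/z\}$ for all $z>0$. Discarding the clusters with $z_C\ge Z/\theta$ removes mass at most $3\theta$. The remaining ones satisfy
$$\sum_Cm(C)z_C\le\int_0^{Z/\theta}\big(3\theta+\min\{1,Z/z\}\big)\,dz\le Z(4+\ln n)\le3\ell Z.$$

We discard according to two scores.

- If $\nu>0$, take $z_C=1/\lambda_C$. By (6), the hypothesis holds with $Z=3nr/\nu$.
- Take $z_C=m(C)/\lambda_C$ and $Y=\{z_C\ge z\}$. By (7), either $m(Y)\le3\theta$ or $z\,m(Y)^{2\alpha-1}\le A$. For $\alpha=1$, the hypothesis holds with $Z=A$. For $\alpha=\frac12$, we instead discard $\{z_C\ge2A\}$, which has mass at most $3\theta$.

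In total we discard mass at most $6\theta$. The retained slow clusters have $\lambda_C>0$ and satisfy
$$\nu\sum_C\frac{m(C)}{\lambda_C}\le9\ell nr,\qquad\begin{cases}\sum_Cm(C)^2/\lambda_C\le3\ell A,&\alpha=1,\\ \max_Cm(C)/\lambda_C\le2A,&\alpha=\frac12.\end{cases}\tag{8}$$

*Step 4: the protocol.* Let $M=\lceil rp\rceil\le2rp$. The server treats the classes one after another, each in three stages.

1. It offers the request until $M$ awake rounds have passed and every fast cell has had a contact.
2. It waits $O(r\ell)+t_c$ rounds. Each cell that received the request spreads it, forms $\sum_{i\in C}u_i$ along a tree, and distributes this sum throughout the cell.
3. It collects sums until $M$ awake rounds have passed and every fast cell has had a contact.

Messages carry a stage number, and nodes drop items from earlier stages, so $O(1)$ vectors per message suffice. A fast cell misses $M$ given awake rounds with probability at most $e^{-Mq_C}\le1/e$. There are at most $n$ cells, so stages 1 and 3 take $O(\ell M/p)=O(\ell r)$ expected rounds.

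Agents in fast clusters get weight $1/n$, and discarded agents get weight $0$. For a retained slow cluster, let $\chi_C$ indicate that its cell had a contact within the first $M$ awake rounds of both stage 1 and stage 3. Its agents get weight $\chi_C/(n\pi_C)$, where
$$\pi_C=\mathbb E\chi_C\ge(1-e^{-Mq_C})^2\ge\lambda_C/4.$$

*Step 5: the error.* Within a class, the $\chi_C$ are independent because the cells are disjoint. The bias from one class has norm at most $(6\theta)^\alpha[u]_\alpha\le\sqrt A\,[u]_\alpha$. With $\bar u_C$ denoting the cluster average, the variance from one class is at most
$$4\sum_C\frac{m(C)^2}{\lambda_C}\|\bar u_C\|^2\le12\ell A\,[u]_\alpha^2.$$
This follows from (8), using $\|\bar u_C\|\le[u]_1$ or $\sum_Cm(C)\|\bar u_C\|^2\le[u]_{1/2}^2$.

Summing at most $\ell$ classes gives mean squared error at most $13\ell^3A[u]_\alpha^2$, which is the first bound in (4). For the second, (8) gives
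$$\nu\,\mathbb E\sum_iw_i^2\le\frac\nu n+\ell\cdot\frac4n\cdot9\ell nr\le37\ell^2r.$$

Finally, $r\ge D$ implies $\theta=0$ by (1). All weights then equal $1/n$ in both cases. ∎

### A.3 One leader for all scales

**Lemma 3.** *For $r,r'\ge8\ell\tau$, a message can be passed between $o(r)$ and $o(r')$ in $O(\ell\max\{r,r'\})$ expected rounds.*

*Proof.* If both scales are in the server case, the nodes coincide. If both are in the gossip case, their balls have mass above $1/2$ and therefore intersect.

Now let $r$ be in the server case and $r'$ in the gossip case. In some class at scale $r$, the clusters meeting $B(o(r'),2r'\ell)$ have total mass at least $1/(2\ell)>3\beta(r)$. Either one of them is fast, or (5) applies to them. In both cases the union $U$ of their cells has $rp\,q(U)>1$.

Since also $rp>1$, the set $U$ has a contact within $O(r)$ expected rounds. All of $U$ lies within distance $2r'\ell+4r\ell$ of $o(r')$, so messages can be relayed through $U$ in either direction. ∎

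### A.4 Proof of Proposition 1

Let $r_0=\lceil22\ell^{3/2}\tau\rceil$, and let $J\ge0$ be least with $2^Jr_0\ge D$. Then $2^J\tau\le\tau+D$, and (1) gives $J\le\ell-1$.

The leader is $o(r_0)$. At level $j$ it sends its request to $o(r)$, where $r=2^jr_0$, and that node applies Lemma 2 and returns the result. By (4), the weighting error has mean square at most $4^{-j}[u]_\alpha^2$. It vanishes for $j=J$.

If $\sigma>0$, agents average each requested gradient over $900\ell^4r$ rounds. Given the weights, their sampling errors are independent and centered. They therefore add at most
$$\mathbb E\sum_iw_i^2\cdot\frac{2\sigma^2}{900\,T_o\ell^4r}\le\frac{74\,\epsilon^2}{900\,\ell^2}\le\frac{\epsilon^2}{12\ell^2}$$
to the mean squared error. If $\sigma=0$, then $t_c=2$ suffices. Lemmas 2 and 3 give the stated durations.

It remains to remove the bias when $\sigma=0$. Let $Z_k,Z_k'$ be independent level-$k$ polls, and let $b_k$ be independent Bernoulli variables with mean $3^{j-k}$. Return
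$$Z_j+\sum_{k=j+1}^J3^{k-j}\,b_k\,(Z_k-Z'_{k-1}),$$
running only the polls whose coefficient is nonzero.

The mean telescopes to $\mathbb EZ_J=\bar u$. The expected duration grows by a constant factor, since $\sum_k(2/3)^k<\infty$. By Minkowski's inequality, the root mean squared error is at most
$$2^{-j}\Big(1+3\sum_{k\ge1}(\sqrt3/2)^k\Big)[u]_\alpha\le21\cdot2^{-j}[u]_\alpha.$$
Starting from level $\min\{j+5,J\}$ instead of $j$ restores (2). ∎

## Appendix B. Proof of Theorem 1

Let $\xi_s$ be the error of the poll at step $s$, and let $I_s=[s,s+2^{j(s)})$. Unrolling (3) gives
$$e_t:=g_t-\nabla f(x_t)=\sum_{s:\,t\in I_s}\xi_s.\tag{9}$$
This sum has at most $h\le\ell$ terms.

If $j=j(s)<J$, the vectors polled at step $s$ satisfy
$$[u]_1^2\le L^2\|x_s-x_{s-2^j}\|^2\le2^jL^2\eta^2\sum_{t=s-2^j}^{s-1}\|g_t\|^2.$$
For fixed $j$ these ranges of $t$ are disjoint, and each $\xi_s$ appears in at most $2^j$ of the errors $e_t$. Hence (2), (9) and Cauchy–Schwarz give
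$$\sum_{t<N}\mathbb E\|e_t\|^2\le\ell^2L^2\eta^2\sum_{t<N}\mathbb E\|g_t\|^2+\frac{N\epsilon^2}{12}=\frac14\sum_{t<N}\mathbb E\|g_t\|^2+\frac{N\epsilon^2}{12}.$$

Smoothness and $L\eta\le1/2$ give
$$f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\frac\eta4\|g_t\|^2+\frac\eta2\|e_t\|^2.$$
Summing over $t$ and combining the two bounds,
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\eta N}+\frac{\epsilon^2}{12}\le\frac{\epsilon^2}6.$$

After the initial poll, at most $N/2^j$ polls have level $j$. The expected duration is therefore $O(\ell^{13/2}(D+\ell N\tau_1))$. By Markov's inequality, the output is inaccurate with probability at most $1/6$. Likewise, the duration exceeds six times its expectation with probability at most $1/6$. ∎

## Appendix C. Proof of Theorem 2

We analyze one run of steps 1–2. Let $x^\star$ be the minimizer, and define
$$V(x,x')=\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2,\qquad\mathcal V=\sum_{t=1}^N\sum_{j\le j(t)}V(x_t,x_{t-2^j}),\qquad\Xi=\sum_{s=1}^N4^{j(s)}\|\xi_s\|^2.$$
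Here $\xi_s=0$ when $j(s)=J$. By (2) and (9),
$$\mathbb E\,\Xi\le\mathbb E\,\mathcal V,\qquad\sum_t\|e_t\|^2\le h\,\Xi.\tag{10}$$

**Step 1: averaging.** Each $f_i$ is convex and $L$-smooth. Averaging the standard inequality for such functions [25, Theorem 2.1.5] gives
$$f(x)-f(x')\le\langle\nabla f(x),x-x'\rangle-\frac{V(x,x')}{2L}.$$
Apply this with $x=x_t$ and $x'=x_{t-2^j}$ for each $j\le j(t)$, and add $\gamma(f(x_t)-f^\star)\le\gamma\langle\nabla f(x_t),x_t-x^\star\rangle$. The update rule says that $\sum_{j\le j(t)}(x_t-x_{t-2^j})=\gamma(y_t-x_t)$. When we sum over $t$, the function values telescope separately for each $j$. Thus
$$h\big(f(x_N)-f(x_0)\big)+\gamma\sum_{t=1}^N\big(f(x_t)-f^\star\big)\le\gamma\mathcal R-\frac{\mathcal V}{2L},\tag{11}$$
where $\mathcal R=\sum_{t=1}^N\langle\nabla f(x_t),y_t-x^\star\rangle$.

Define $\hat y_t=x_0-\eta\sum_j\sum_{s\in A_j(t),\,s\le t}g_s$, so that $y_t=\hat y_t+\eta h(g_t-g_{t-1})$. Then $\mathcal R=\mathcal R_1+\mathcal R_2+\mathcal R_3$, with
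$$\mathcal R_1=\sum_t\langle g_t,\hat y_t-x^\star\rangle,\qquad\mathcal R_2=-\sum_t\langle e_t,\hat y_t-x^\star\rangle,\qquad\mathcal R_3=\eta h\sum_t\langle\nabla f(x_t),g_t-g_{t-1}\rangle.$$

**Step 2: bounding $\mathcal R_1$.** Write $G_I=\sum_{t\in I}g_t$. Let $\mathcal Q$ be the sum of $\|G_I\|^2$ over all levels below $J$ and all blocks $I$ of those levels. Every block satisfies
$$\sum_{t\in I}\Big\langle g_t,\sum_{s\in I,\,s\le t}g_s\Big\rangle=\frac12\|G_I\|^2+\frac12\sum_{t\in I}\|g_t\|^2.$$
For $G=G_{\{1,\dots,N\}}$ we also have $\langle G,x_0-x^\star\rangle-\frac\eta2\|G\|^2\le\|x_0-x^\star\|^2/(2\eta)$. Therefore
$$\mathcal R_1\le\frac{\|x_0-x^\star\|^2}{2\eta}-\frac\eta2\mathcal Q-\frac{\eta h}2\sum_t\|g_t\|^2.\tag{12}$$

**Step 3: bounding $\mathcal R_2$.** Fix $s$ with $j(s)<J$, so that $I_s$ is a block. Put
$$c_s=x_0-\eta\sum_j\sum_{s'\in A_j(s),\,s'<s}g_{s'}.$$
This point is determined before the poll at step $s$. The poll is unbiased, so $\mathbb E\langle\xi_s,c_s-x^\star\rangle=0$.

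For $t\in I_s$ we have $\hat y_t-c_s=-\eta\sum_jG_{A_j(t)\cap[s,t]}$. Each of these $h$ intervals is an initial segment of a block inside $I_s$. It is therefore a disjoint union of at most $h$ blocks inside $I_s$.

Let $\mathcal Q_s$ be the part of $\mathcal Q$ coming from blocks inside $I_s$ of level at most $j(s)$. Cauchy–Schwarz gives $\|\hat y_t-c_s\|\le\eta h^{3/2}\sqrt{\mathcal Q_s}$. Each block lies in at most $h$ of the intervals $I_s$, so $\sum_s\mathcal Q_s\le h\mathcal Q$. Using (9) and then Young's inequality,
$$\mathbb E\mathcal R_2\le\eta h^{3/2}\,\mathbb E\sum_{s:\,j(s)<J}2^{j(s)}\|\xi_s\|\sqrt{\mathcal Q_s}\le\frac\eta2\,\mathbb E\mathcal Q+\frac{\eta h^4}2\,\mathbb E\,\Xi.\tag{13}$$

**Step 4: bounding $\mathcal R_3$.** We have
$$\langle\nabla f(x_t),g_t-g_{t-1}\rangle\le\tfrac12\|g_t\|^2+\tfrac12\|e_t\|^2+\|g_t-g_{t-1}\|^2,$$
$$\|g_t-g_{t-1}\|^2\le3V(x_t,x_{t-1})+3\|e_t\|^2+3\|e_{t-1}\|^2.$$
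With $e_0=0$ and (10), these give
$$\mathcal R_3\le\frac{\eta h}2\sum_t\|g_t\|^2+3\eta h\mathcal V+\frac{13}2\eta h^2\,\Xi.\tag{14}$$

**Step 5: conclusion.** Adding (12)–(14) and using (10),
$$\mathbb E\mathcal R\le\frac{\|x_0-x^\star\|^2}{2\eta}+10\eta h^4\,\mathbb E\mathcal V.$$
Since $10\gamma\eta h^4=1/(2L)$, the terms in $\mathcal V$ cancel in (11). Put $\Delta_0=f(x_0)-f^\star$ and $\bar x=\frac1N\sum_tx_t$. Convexity and $\|x_0-x^\star\|^2\le2\Delta_0/\mu$ give
$$\gamma N\,\mathbb E\big[f(\bar x)-f^\star\big]\le h\Delta_0+20\gamma^2h^4\kappa\,\Delta_0=2h\Delta_0.$$
Because $N\ge4h/\gamma$, each run halves the expected gap.

We have $N\le18\ell^{5/2}\sqrt\kappa+2^J$, so each run takes $O(\ell^{9/2}N\tau_{1/2})=O(\ell^7(D+\tau_{1/2}\sqrt\kappa))$ expected rounds. Two applications of Markov's inequality finish the proof, as in Appendix B. ∎

## Appendix D. Proof of Theorem 3

We take $x_0=0$. Without loss of generality, each agent makes exactly $T_o$ queries per round.

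### D.1 Hidden chains

Write $x=(x_{[1]},\dots,x_{[H]})$ with $x_{[k]}\in\mathbb R^{d_0}$. Let $v_1,\dots,v_H\in\mathbb R^{d_0}$ be independent uniform unit vectors. For a parameter $c>0$, call $x$ *$k$-limited* if
$$|\langle v_l,x_{[l]}\rangle|\le c\,\|x_{[l]}\|\qquad\text{for all }l>k.$$

Our instances consist of $H$ terms called *links*, each held by some of the agents. Every query tosses an independent coin that succeeds with probability $\rho$. The instances will have the following property.

**(H)** At $k$-limited points, the oracle's answer is given by a formula involving only $x$, the coin and $v_1,\dots,v_k$. It may also involve $v_{k+1}$ if the agent holds link $k+1$ and the coin succeeds.

Give each node, including the server, a *progress* counter starting at $0$. In each exchange, a node takes the maximum of its own counter and those of the nodes it can hear. A query raises an agent's counter from $k$ to $k+1$ if the agent holds link $k+1$ and the coin succeeds. The counters depend only on the contacts and coins.

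**Lemma 4.** *Suppose that (H) holds and that no $(H-1)$-limited point is a solution. Suppose also that all counters are below $H$ after $K$ rounds with probability at least $1/2$. Then, for large $d_0$, every $K$-round algorithm fails with probability above $1/3$ for some $v_1,\dots,v_H$.*

*Proof.* Condition on the contacts, the coins and the algorithm's randomness. Consider a modified execution in which each query made at progress $k$ is answered by the formula in (H). By induction, everything known to a node at progress $k$ is a function of $v_1,\dots,v_k$.

Its next query or output is therefore independent of $v_l$ for $l>k$. By Chebyshev's inequality, this point fails to be $k$-limited with probability at most $H/(c^2d_0)$. For large $d_0$, none of the $nT_oK+1$ points fails with probability at least $0.9$. On that event the modified and true executions coincide.

So the algorithm fails with probability at least $0.45$ for random directions, and hence for some fixed directions. ∎

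### D.2 Progress across a bottleneck

**Lemma 5.** *Let $(P,Q)$ be an $r$-bottleneck. Suppose odd links are held only in $P$ and even links only in $Q$. If neither (B1) nor (B2) holds, suppose $T_o\rho\le c_0/(\nu\,m(P)^2)$ for a constant $c_0\ge1$. Then the largest counter after $K$ rounds has expectation $O(1+K/r)$.*

*Proof.* Say that a window of rounds contains an *echo* if, for some $i\in P$, the ball $B(i,r)$ has contacts in two distinct rounds of the window and $i$ has a successful coin in the window.

Let $r'=\max\{1,\lfloor r/c_0\rfloor\}$. A window of $r'$ rounds contains an echo with probability at most $1/2$. This is trivial for $r'=1$. Otherwise the probability is at most each of
$$\binom{r'}2p^2,\qquad\binom{r'}2p^2\sum_{(a,b)\in E_r(P)}q_aq_b,\qquad\binom{r'}2p^2\,r'T_o\rho\sum_{i\in P}q(B(i,r))^2.$$
These are at most $1/2$ under (B1), (B2) and (B3), respectively.

Suppose the largest counter rises by four within a window of at most $r$ rounds. Tracing it back gives four consecutive increments, linked by paths of messages inside the window. Three of them occur successively in $Q$, at some $i\in P$, and in $Q$.

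Since $\operatorname{dist}(P,Q)>r$, both connecting paths pass through the server. The last download before the increment at $i$ and the first upload after it both occur in $B(i,r)$, in distinct rounds. The window therefore contains an echo.

Now cut time into segments, ending each one after $r'$ rounds or as soon as it contains an echo. The largest counter rises by at most three before the last round of a segment. It rises by at most one in any round, because no agent holds consecutive links.

The segments are independent, and each has full length with probability at least $1/2$. The expected number needed to cover $K$ rounds is at most $2\lceil K/r'\rceil$. The expected progress is thus at most $8\lceil K/r'\rceil$. ∎

Together with Markov's inequality, Lemmas 4 and 5 give a lower bound $\Omega(rH)$ whenever $H$ exceeds a suitable constant.

### D.3 The nonconvex instance

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Set $s_0=1$ and
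$$s_k=\frac{\langle v_k,x_{[k]}\rangle}{\sqrt{1+\|x_{[k]}\|^2}},\qquad\phi_k=-4\psi(s_{k-1})(1+s_k),\qquad F=\frac12\|x\|^2+\sum_{k=1}^H\phi_k.$$
Write $F=F_{\rm odd}+F_{\rm even}$, where each part contains $\frac14\|x\|^2$ and the links $\phi_k$ of one parity.

The maps $s_k$ and their first two derivatives are bounded by absolute constants. Links of one parity use disjoint variables. Hence $F$, $F_{\rm odd}$ and $F_{\rm even}$ are $c_1$-smooth, and $\|\nabla\phi_k\|^2\le c_2$, for absolute constants $c_1,c_2\ge1$. Also $F(0)-\inf F\le8H$.

**Lemma 6.** *If $s_H<1/2$, then $\|\nabla F(x)\|\ge1$.*

*Proof.* Let $k$ be the first index with $s_k<1/2$. Abbreviate $z=x_{[k]}$, $v=v_k$, $s=s_k$ and $R=\sqrt{1+\|z\|^2}$. The gradient in block $k$ is
$$g=z-a\Big(\frac vR-\frac{s\,z}{R^2}\Big)\qquad\text{for some }a\ge4.$$
Consequently,
$$\langle z,g\rangle=\|z\|^2-\frac{as}{R^2},\qquad-\langle v,g\rangle=\frac{a(1-s^2)-sR^2}R.$$

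Suppose $s\le0$. The first identity gives $\|g\|\ge\|z\|$. If $\|z\|<1$, the second gives $\|g\|\ge4/R^3>1$, because $1-s^2\ge R^{-2}$.

Suppose $0<s<1/2$, and let $z_\perp$ be the component of $z$ orthogonal to $v$. Then $\|g\|\ge\|z_\perp\|$. If $\|z_\perp\|<1$, the identity $R^2(1-s^2)=1+\|z_\perp\|^2$ gives $R^2<8/3$. Hence $\|g\|\ge(3-\frac43)/\sqrt{8/3}>1$. ∎

Let $P,Q$ be disjoint sets of equal mass $m$. Put $\lambda=2c_1\epsilon/(mL)$ and $H=\lfloor m\Lambda/(32c_1)\rfloor$. Agents in $P$ hold $(L\lambda^2/c_1)F_{\rm odd}(x/\lambda)$. Agents in $Q$ hold the same scaling of $F_{\rm even}$, and all others hold $0$.

Every $f_i$ is $L$-smooth, and $f(0)-f^\star\le\Delta$. With $c=1/4$, Lemma 6 gives $\|\nabla f\|\ge2\epsilon$ at every $(H-1)$-limited point.

For the oracle, let $k(x)=\max\{k:s_k(x/\lambda)>1/4\}$. All links beyond $k(x)+1$ have zero gradient. If the agent holds link $k(x)+1$, the oracle multiplies that link's gradient by $1/\rho$ on success and by $0$ on failure. All other terms are exact.

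This oracle is unbiased and satisfies (H). Its variance is at most $4c_2\epsilon^2(1-\rho)/(m^2\rho)$. We choose $\rho=\min\{1,4c_2\epsilon^2/(m^2\sigma^2)\}$. The variance is then at most $\sigma^2$, and the condition of Lemma 5 holds with $c_0=4c_2$.

### D.4 Proof of part (a)

We prove four lower bounds, whose maximum is $\Omega(D+\tau_1\Lambda)$.

*The bound $\Omega(\Lambda)$.* Take $|P|=|Q|=\lfloor n/2\rfloor$. The largest counter rises by at most one per round, so Lemma 4 applies whenever $K<H$.

*The bound $\Omega(\Lambda\nu/n)$.* Give every agent the scaled function $F$, with $m=1$ in the formulas above. The largest counter is at most the total number of successful coins. This has mean at most $4c_2nK/\nu$, so Markov's inequality and Lemma 4 give the bound.

*The bound $\Omega(D)$.* We may assume $D\ge2$. For $r=D-1$, there are agents $i$ and $i'\notin B(i,r)$ with $rp\min\{1,q(B(i,r))\}\le1$. In dimension one, let $f_a(x)=Lx^2/2+z_ax$, where
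$$z_i=Z+2n\epsilon b,\qquad z_{i'}=-Z,\qquad z_a=0\ \text{ otherwise}.$$
Here $b$ is a uniform sign, and $Z$ is uniform on a very long interval. The initial gap is $2\epsilon^2/L\le\Delta$, and any $\epsilon$-stationary point reveals $b$.

In $K\le r/4$ rounds, $B(i,r)$ has no contact with probability at least $3/4$. On this event, only nodes in $B(i,K)$ can depend on $z_i$, and those nodes cannot depend on $z_{i'}$. Either number alone predicts $b$ with probability tending to $1/2$ as the interval grows. The success probability is thus at most $5/8+o(1)<2/3$.

*The bound $\Omega(r\beta(r)\Lambda)$ for each $r$ with $\beta(r)>0$.* Take an $r$-bottleneck with $m(P)=\beta(r)$, and shrink $Q$ to the size of $P$. If $\beta(r)\Lambda$ exceeds a large constant, Lemmas 4 and 5 give $\Omega(rH)=\Omega(r\beta(r)\Lambda)$. Otherwise $r\beta(r)\Lambda=O(r)$. Since $r<\max\{D,\nu/n\}$ by (1), the earlier bounds cover this case. ∎

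### D.5 Proof of part (b)

Now set $\rho=1$, $s_0=1$, $s_k=\langle v_k,x_{[k]}\rangle$ and $R(x)=\sqrt{1+\|x\|^2}$. Define
$$a_k=|s_{k-1}-s_k|-2cR(x),\qquad\phi_k=\tfrac12(a_k)_+^2.$$
Let $P,Q$ be disjoint sets of equal mass $m$. Every agent holds $\mu\|x\|^2$. Agents in $P$ add $\frac L8\sum_{k\text{ odd}}\phi_k$, and agents in $Q$ add $\frac L8\sum_{k\text{ even}}\phi_k$. All links beyond $k+1$ vanish near a $k$-limited point, so (H) holds.

Set $H=\lfloor\sqrt{m\kappa}\,\ln(1/\epsilon)/40\rfloor$. We choose $c$ small, independently of $d_0$, and then choose $d_0$ large.

*Regularity.* Each $\phi_k$ has a locally Lipschitz gradient, and almost everywhere
$$\nabla^2\phi_k=\mathbf 1_{\{a_k>0\}}\nabla a_k\nabla a_k^\top-2c\,(a_k)_+\nabla^2R.$$
We have $a_k\le2R$ and $0\preceq\nabla^2R\preceq I/R$. For links of one parity, the vectors $\nabla a_k$ are within $2c$ of mutually orthogonal vectors of norm at most $\sqrt2$. The Hessian of their sum therefore lies between $-4cH\,I$ and $(\sqrt2+2c\sqrt H)^2I$. For small $c$, every $f_i$ is $\mu$-strongly convex and $L$-smooth.

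*The minimizer.* For $c=0$, the function $f$ is quadratic. Its minimizer has $x_{[k]}=s_kv_k$, where
$$s_k=\frac{\zeta^k+\zeta^{2H+1-k}}{1+\zeta^{2H+1}},\qquad\frac{(1-\zeta)^2}\zeta=\frac{16}{m\kappa},\qquad0<\zeta<1.$$
In particular, $s_H\ge\zeta^H$. As $c\to0$, the gradient of $f$ at this point tends to zero uniformly in $d_0$. By strong convexity, the true minimizer $x^\star$ converges to it.

An $(H-1)$-limited point $\hat x$ satisfies
$$\|\hat x-x^\star\|\ge\langle v_H,x^\star_{[H]}\rangle-c\|x^\star\|-c\|\hat x-x^\star\|.$$
For small $c$, this gives $\|\hat x-x^\star\|\ge\zeta^H/2$. Since $f(0)-f^\star\le mL/16$, strong convexity yields
$$\frac{f(\hat x)-f^\star}{f(0)-f^\star}\ge\frac{\zeta^{2H}}\kappa.$$

We have $m\kappa\ge\kappa/n\ge64$, so $\zeta\ge1-4/\sqrt{m\kappa}\ge e^{-8/\sqrt{m\kappa}}$. The ratio is therefore at least $\epsilon^{2/5}\epsilon^{1/2}>\epsilon$, and no $(H-1)$-limited point is a solution. Rescaling $f_i(x)$ to $\lambda^2f_i(x/\lambda)$ meets any prescribed $\Delta$ and changes none of these properties.

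For an $r$-bottleneck with $m=\beta(r)$, Lemmas 4 and 5 give $\Omega(r\sqrt{\beta(r)\kappa}\,\log(1/\epsilon))$. For $|P|=|Q|=\lfloor n/2\rfloor$, progress is at most one per round, which gives $\Omega(\sqrt\kappa\log(1/\epsilon))$. The maximum of these bounds is the claim. ∎

## Appendix E. Proof of the Corollaries

*Corollary 1.* A bottleneck requires $r$ to be less than the diameter. Hence $r=O(n^{1/k})$ and $|B(i,r)|\asymp r^k$. We treat the three conditions in turn.

- Under (B1), $r\le1/p$.
- Under (B2), $|E_r(P)|\ge|P|\,|B(i,r)|$ gives $m(P)=O(1/(wr^{k+2}))$. With $m(P)\le1$, this gives $r\,m(P)^\alpha=O(w^{-1/(k+2)})$.
- Under (B3), $wr^{2k+3}=O(\nu)$.

This proves the upper bound. Conversely, let $P,Q$ be opposite slabs of equal constant mass, and note that $|E_r(P)|\le n|B(i,2r)|$. They form an $r$-bottleneck whenever $r$ is at most a small constant times the displayed minimum. If no such $r\ge1$ exists, we use $\tau_\alpha\ge1$. ∎

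*Corollary 2.* All balls are singletons, so $D=\lfloor1/q_1\rfloor+1$. The best set $P$ of size $k\le n/2$ is $\{1,\dots,k\}$. Hence
$$\tau_\alpha\asymp1+\max_{k\le n/2}\,(k/n)^\alpha\,(q_1^2+\dots+q_k^2)^{-1/2}.$$
For $\alpha=\frac12$, the maximum is attained at $k=1$. For $\alpha=1$, use $\frac k2\,q_{\lceil k/2\rceil}^2\le q_1^2+\dots+q_k^2\le k\,q_k^2$. ∎

## References

1. H. Wang and Y. Chi. Communication-efficient federated optimization over semi-decentralized networks. arXiv:2311.18787, 2023.
2. Y. Chen, K. Yuan, Y. Zhang, P. Pan, Y. Xu and W. Yin. Accelerating gossip SGD with periodic global averaging. ICML, 2021.
3. M. Yemini, R. Saha, E. Ozfatura, D. Gündüz and A. Goldsmith. Semi-decentralized federated learning with collaborative relaying. ISIT, 2022.
4. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
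5. Y. Lu and C. De Sa. Optimal complexity in decentralized training. ICML, 2021.
6. A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.
7. A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
8. X. Gu, K. Huang, J. Zhang and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.
9. M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong and L. Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763, 2026.
10. M. Glasgow and M. Wootters. Asynchronous distributed optimization with stochastic delays. AISTATS, 2022.
11. C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
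12. Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. JMLR, 2018.
13. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
14. Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
15. D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. JMLR, 2020.
16. H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
17. N. Linial and M. Saks. Low diameter graph decompositions. Combinatorica, 1993.
18. C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
19. J. Chen, G. Valiant and P. Valiant. Worst-case analysis for randomly collected data. NeurIPS, 2020.
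20. A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
21. P. Joulani, A. Raj, A. György and C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. ICML, 2020.
22. Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
23. Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
24. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
25. Y. Nesterov. *Lectures on Convex Optimization.* Springer, 2018.
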